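\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\SF}{\mathcal S}
\newcommand{\GG}{\mathcal G}
\newcommand{\Leb}{\operatorname{Leb}}

\title{The Optimal Strategy against Hedge with Forgetting:\\ Periodicity for Almost Every Game and Forgetting Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the structure of the optimal strategy against the Hedge algorithm with a forgetting factor $\lambda\in(0,1)$, in repeated games of any size. Against ordinary Hedge, periodicity of the optimal play depends on rational payoffs: periodic play is suboptimal in almost every zero-sum game without a pure saddle point. We show that forgetting makes periodicity typical. For Lebesgue almost every forgetting factor and almost every game, zero-sum or general-sum, there is one cycle of actions that every optimal play follows, apart from a number of interruptions bounded independently of the horizon. The cycle is unchanged by small changes of the parameters, and a finite procedure finds it. Myopic and discounted optimal play are also eventually periodic for almost all parameters. The results hold when the exponential weights are replaced by any real-analytic choice rule that responds to losses. A $2\times2$ example shows that ``almost every'' cannot be replaced by ``every''.
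\end{abstract}

\section{Introduction}\label{sec1}

This paper is concerned with the best way to play a repeated game against a known learning algorithm. Each action earns a payoff now and also changes what the algorithm will do later. The player therefore faces an optimal control problem with exponentially many candidate solutions, and one would like to know whether the best of them has a simple form.

Guo and Mu \cite{GM} gave a positive answer for the Hedge algorithm \cite{FS} in $2\times2$ zero-sum games with rational payoffs and no dominant action. There the optimal play is periodic except for a short final segment. They observed that periodicity breaks down for irrational payoffs, and asked about larger games and other algorithms. Their observation points to a real limitation. Against Hedge, every periodic play is suboptimal in almost every zero-sum game without a pure saddle point (Proposition \ref{prop:hedge}).

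Is periodic exploitation, then, only an effect of arithmetic? We study this question for learners that discount old losses geometrically. Such forgetting is common. It is part of experience-weighted attraction learning \cite{CH}, and it is the effect of entropy regularization in magnetic mirror descent \cite{Sok}. Two such learners playing each other can behave chaotically \cite{GF}, so simple optimal behavior is not to be taken for granted.

Work on exploiting learners has mostly concerned how much can be gained and at what computational cost. Braverman et al.\ \cite{BMSW} and Deng et al.\ \cite{DSS} studied the payoff attainable against no-regret learners. Assos et al.\ \cite{ADD} solved the zero-sum problem in continuous time, and Su and Vlatakis-Gkaragkounis \cite{SV1} bounded the surplus available against regularized leaders. Planning in general-sum games is computationally hard \cite{ADR,SV2}. Guo et al.\ \cite{GMY} proved eventual periodicity of myopic play against Hedge in rational zero-sum games with a unique interior equilibrium, under a nondegeneracy condition. We know of no earlier theorem on the periodicity of optimal play in games of arbitrary size with real payoffs.

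With forgetting, the problem belongs to ergodic optimization. Hunt and Ott \cite{HO} conjectured that, in finite-dimensional families of performance functions over chaotic systems, the optimal orbit is periodic for almost every parameter. Bousch \cite{Bou} proved this for one family on the circle. The general results known to us let the performance function vary in an infinite-dimensional space, either generically \cite{Con} or in the sense of prevalence \cite{BZ,DLZ,GSZ,HKL}. They do not apply here, because a game has only finitely many entries and nothing else can be perturbed. Moreover, the learner's state is multi-dimensional, and when $\lambda\ge1/2$ different histories can produce the same state.

We now state the results informally. Fix the size of the game and a real-analytic choice rule that responds to losses, such as exponential weights. For almost every forgetting factor and almost every game:
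\begin{itemize}
\item myopic play, and optimal play for a fixed discount factor, are eventually periodic (Theorem \ref{thm:disc});
\item for the undiscounted total payoff, one cycle serves for all horizons. Every departure from it has a fixed cost, so an optimal play departs from it only boundedly often (Theorem \ref{thm:main});
\item this cycle is locally constant in the parameters and is found by a finite procedure (Proposition \ref{prop:alg}).
\end{itemize}
The statements hold within the zero-sum games and within the general-sum games. They give no bound on the period, and they do not cover a prescribed $\lambda\ge1/2$.

The closest work in method is that of Gao, Shen and Zhang \cite{GSZ} on expanding circle maps. We follow their outline: first zero entropy, then finitely many branching points, then an identity that almost no parameter satisfies. Their first step, taken from Gao and Shen \cite{GS}, and their last step both use the one-dimensional structure. We replace the first by a counting argument in parameter space (Proposition \ref{prop:count}) and the last by a combinatorial bound on word frequencies (Lemma \ref{lem:tame}). The exchange inequality \eqref{eq:exchange} is a form of \cite[Lemma 3.5]{GS}. Weighing the number of itineraries against the measure of bad parameters is a familiar device for piecewise contractions \cite{GP}, and the study of branching words through their two-sided extensions goes back to Cassaigne \cite{Cas}.

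\textbf{Paper Organization}: Section \ref{sec2} gives the model and assumptions; Section \ref{sec3} develops the counting method; Section \ref{sec4} treats myopic and discounted play; Section \ref{sec5} treats the undiscounted optimal play and gives the procedure; Section \ref{sec6} examines the assumptions; Section \ref{sec7} concludes.

\section{Problem Formulation}\label{sec2}

Player X has $n\ge2$ actions, and player Y has the action set $J=\{1,\dots,m\}$ with $m\ge2$. The $n\times m$ matrices $A$ and $B$ hold the payoffs of Y and the losses of X. The game is zero-sum when $B=A$. If Y plays $j_1,j_2,\dots$, then the \emph{state} $s_t\in\R^m$ and the mixed strategy $x_t$ of X are
\begin{equation}\label{eq:model}
s_1=0,\qquad s_{t+1}=\lambda s_t+e_{j_t},\qquad x_t=\sigma(Bs_t).
\end{equation}
Here $\lambda\in(0,1)$ is the \emph{forgetting factor}, and the \emph{choice rule} $\sigma$ maps $\R^n$ to the probability simplex. \emph{Hedge with forgetting} is the case
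\[
\sigma_i(\zeta)=\frac{e^{-\eta\zeta_i}}{\sum_{i'}e^{-\eta\zeta_{i'}}},\qquad\text{that is,}\qquad x_{i,t+1}\propto x_{i,t}^{\lambda}\,e^{-\eta B_{ij_t}},
\]
with a fixed learning rate $\eta>0$. Putting $\lambda=1$ gives ordinary Hedge. The expected stage payoff and the total payoff of Y are
\[
r(s,j)=\sigma(Bs)^{\top}Ae_j,\qquad U_T=\sum_{t=1}^T r(s_t,j_t).
\]
We ask three questions.

(i) How does the system behave when Y is myopic or discounts the future?

(ii) What do the sequences that maximize $U_T$ look like?

(iii) Can their structure be found by a computation that does not depend on $T$?

\medskip
The assumptions are as follows. First, $\sigma$ is fixed, is real-analytic on $\R^n$, and \emph{responds to losses}:
\begin{equation}\label{eq:resp}
\xi^{\top}\sigma(\xi)\ne\xi^{\top}\sigma(0)\quad\text{for some }\xi\in\R^n .
\end{equation}
Exponential weights satisfy \eqref{eq:resp} with $\xi=e_1$.

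Second, $\GG$ denotes either the space $\R^{nm}$ of zero-sum games or the space $\R^{2nm}$ of all pairs $(A,B)$. The parameter is $\theta=(\lambda,A,B)\in\Theta=(0,1)\times\GG$, and ``almost every'' refers to Lebesgue measure on $\Theta$. All results hold for both choices of $\GG$.

Finally, Y knows $\theta$ and $\sigma$, and X observes the realized actions of Y. The expected payoff of a randomized strategy is then an average of the payoffs of action sequences, so it suffices to consider the latter.

\section{Method: Counting Rectangles of Optimal Words}\label{sec3}

In this section we encode optimal behavior as a set of two-sided sequences. We then show that, for almost every parameter, such a set is small whenever its branching forces analytic equations on the parameter.

\subsection{Words and the Bellman Equation}

A \emph{past} is a sequence $p=\cdots p_{-2}p_{-1}$ in $J$, and its state is $s(p)=\sum_{i\ge1}\lambda^{i-1}e_{p_{-i}}$. A \emph{future} is a sequence $a=a_0a_1\cdots$. Given a starting state $s$, let $s^a_t$ be the state after playing $a_0\cdots a_{t-1}$. For $\omega\in J^{\Z}$, let $s_t(\omega)$ be the state of the past $\cdots\omega_{t-2}\omega_{t-1}$, and put $f(\omega)=r(s_0(\omega),\omega_0)$. All states lie in the convex set
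\[
D=\{s\in\R^m:\ s\ge0,\ \mathbf 1\cdot s\le1/(1-\lambda)\}.
\]
Two histories with the same last $k$ letters have states at $\ell^1$-distance at most $2\lambda^k/(1-\lambda)$.

A \emph{subshift} is a nonempty closed shift-invariant set $K\subset J^\Z$. We write $\LL(K)$ for the set of finite words occurring in $K$, and $N_k(K)$ for the number of those of length $k$. The \emph{entropy} is
\[
h(K)=\lim_k k^{-1}\log N_k(K)=\inf_k k^{-1}\log N_k(K).
\]
Let $\SF$ be the countable family of subshifts of finite type, that is, those defined by a list of allowed words of one length. Allowing exactly the words of $K$ of a large length gives some $S\in\SF$ with $S\supset K$ and $h(S)$ as close to $h(K)$ as we wish.

A \emph{cycle} $P$ is the set of shifts of a periodic sequence. We write $\mu_P$ for the uniform measure on $P$, and $\beta(P)=\mu_P(f)$ for its mean payoff.

Fix $\delta\in[0,1]$. For each $\theta$ we choose a number $\beta$ and a function $V$ on $D$ such that
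\begin{equation}\label{eq:bellman}
V(s)+\beta=\max_{j}\{r(s,j)+\delta V(\lambda s+e_j)\}.
\end{equation}
For $\delta<1$ we take $\beta=0$ and the discounted value function $V_\delta$. Its Lipschitz constant is at most $\operatorname{Lip}(r)/(1-\lambda)$. For $\delta=1$ we take a subsequential limit of $V_{\delta'}-V_{\delta'}(0)$ and $(1-\delta')V_{\delta'}(0)$ as $\delta'\uparrow1$. It exists by the Arzel\`a--Ascoli theorem and obeys the same Lipschitz bound. Define the \emph{slack} and the \emph{optimal subshift} by
\[
g(s,j)=V(s)+\beta-r(s,j)-\delta V(\lambda s+e_j)\ge0,
\]
\[
K_\theta=\{\omega\in J^\Z:\ g(s_t(\omega),\omega_t)=0\text{ for all }t\}.
\]
If an infinite play has zero slack at every stage, every limit point of its shifts lies in $K_\theta$. In particular $K_\theta$ is nonempty. We never need $K_\theta$ to depend measurably on $\theta$.

It suffices to prove almost-everywhere statements on a compact cube $Q\subset\Theta$. We fix $Q$, and a number $\rho<1$ that is larger than $1/3$, than every $\lambda$ in $Q$, and than $\delta$ if $\delta<1$. In estimates over $Q$, the letters $C$ and $c$ denote positive constants independent of $\theta\in Q$ and of the word lengths.

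\subsection{Analytic Equations in the Parameter}

Call $(F_\iota)_{\iota\in I}$ a \emph{regular family} if $I$ is a compact metric space, each $F_\iota$ is real-analytic on $(0,\rho)\times\GG$ and not identically zero, and every derivative of $F_\iota$ in $\theta$ is jointly continuous in $(\iota,\theta)$.

Our families are given by geometrically convergent series. The rule $\sigma$ extends holomorphically near every compact subset of $\R^n$, and the states are power series in $\lambda$ with bounded coefficients. Hence these series converge uniformly, in the index and the parameter, on a complex neighborhood of each point of $(0,\rho)\times\GG$. Analyticity and joint continuity follow from Cauchy's estimates. Only the condition $F_\iota\not\equiv0$ will need a separate proof.

\begin{lemma}\label{lem:sublevel}
For a regular family there are $C,\kappa_0>0$ such that $\Leb\{\theta\in Q:|F_\iota(\theta)|\le\varepsilon\}\le C\varepsilon^{\kappa_0}$ for all $\iota$ and all $\varepsilon\in(0,1)$.
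\end{lemma}

\begin{proof}
At each $(\iota_0,\theta_0)\in I\times Q$, some directional derivative of $F_{\iota_0}$ of some order $d\ge0$ is nonzero. It is at least $c$ in absolute value for $\iota$ near $\iota_0$ and $\theta$ in a ball about $\theta_0$. If $d=0$, the sublevel set misses the ball when $\varepsilon<c$.

If $d\ge1$, we use the classical estimate \cite{CCW}: a function of one variable with $|\phi^{(d)}|\ge c$ on an interval satisfies $|\phi|\le\varepsilon$ on a set of measure at most $C_d(\varepsilon/c)^{1/d}$. Apply it on the lines in the chosen direction and integrate. Finitely many such neighborhoods cover $I\times Q$.
\end{proof}

To prove that a function of $\theta$ is not identically zero, we evaluate it on the \emph{test games}
\[
\lambda=\tfrac13,\qquad A=B=\xi\alpha^{\top}\quad(\alpha\in\R^m),
\]
with $\xi$ as in \eqref{eq:resp}. These belong to both choices of $\GG$. For them,
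\[
r(s,j)=\varphi(\alpha\cdot s)\,\alpha_j,\qquad \varphi(\tau)=\xi^{\top}\sigma(\tau\xi).
\]
The function $\varphi$ is analytic, bounded and nonconstant, so neither $\varphi$ nor $\varphi'$ is a polynomial.

At $\lambda=1/3$ the states of pasts lie in the simplex $\Sigma=\{s\ge0:\mathbf1\cdot s=3/2\}$. If $p_{-1}\ne q_{-1}$, the coordinate $p_{-1}$ of $s(p)-s(q)$ is at least $1/2$. Hence $p\mapsto s(p)$ is injective.

\begin{lemma}\label{lem:moment}
Let $\psi\in\{\varphi,\varphi'\}$. Let $\Lambda$ be a linear functional on the smooth functions of $(s,j)\in\Sigma\times J$ that is continuous in the $C^1$ norm. If $\Lambda(\psi(\alpha\cdot s)\alpha_j)=0$ for all $\alpha$, then $\Lambda$ vanishes on every smooth function of $s$ alone.
\end{lemma}

\begin{proof}
Replace $\alpha$ by $\tau\alpha$ and expand in $\tau$. For each of the infinitely many $d$ with $\psi^{(d)}(0)\ne0$, we get $\Lambda((\alpha\cdot s)^d\alpha_j)=0$ for all $\alpha$. Now replace $\alpha$ by $\alpha+\gamma\mathbf1$, which gives
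\[
\Lambda\big((\alpha\cdot s+\tfrac32\gamma)^d(\alpha_j+\gamma)\big)=0 .
\]
For $0\le i<d$, the coefficient of $\gamma^{d-i}$ yields
\[
\tfrac32(i+1)\,\Lambda\big((\alpha\cdot s)^i\alpha_j\big)+(d-i)\,\Lambda\big((\alpha\cdot s)^{i+1}\big)=0 .
\]
Two different values of $d$ give $\Lambda((\alpha\cdot s)^{i+1})=0$. On $\Sigma$ the positive powers of linear forms span all polynomials, and polynomials are dense in $C^1$.
\end{proof}

\begin{lemma}\label{lem:futures}
Let $\lambda=1/3$, $0<\gamma<1$ and $\psi\in\{\varphi,\varphi'\}$. Start two futures $a,b$ with $a_0\ne b_0$ from the state of a past $p$. Then
\[
\sum_{t\ge0}\gamma^t\big[\psi(\alpha\cdot s^a_t)\alpha_{a_t}-\psi(\alpha\cdot s^b_t)\alpha_{b_t}\big]
\]
is not identically zero in $\alpha$.
\end{lemma}

\begin{proof}
Otherwise, by Lemma \ref{lem:moment}, putting mass $\gamma^t$ at $s^a_t$ for $t\ge1$ gives the same measure as putting mass $\gamma^t$ at $s^b_t$ for $t\ge1$. So $s^a_1=s^b_t$ for some $t\ge1$, and by injectivity $pa_0=pb_0\cdots b_{t-1}$. Since $a_0\ne b_0$, we have $t\ge2$. Thus $p=pw$ for a nonempty word $w$ that begins with $b_0$.

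Symmetrically, $p=pw'$ for a nonempty word $w'$ that begins with $a_0$. The suffix of $p$ of length $|w||w'|$ is a power of $w$ and also a power of $w'$. It therefore begins with both $b_0$ and $a_0$, a contradiction.
\end{proof}

\subsection{The Counting Principle}

A \emph{$k$-rectangle} is a tuple of words $(u,u',w,y,y')$ such that $|u|=|u'|=|y|=|y'|=k\le|w|$, the last letters of $u,u'$ differ, and the first letters of $y,y'$ differ. A subshift $K$ \emph{contains} it if
\begin{equation}\label{eq:four}
uwy,\quad uwy',\quad u'wy,\quad u'wy'\ \in\ \LL(K).
\end{equation}

Let $I$ be the compact set of \emph{indices} $\iota=(p,q,q',a,b)$, made of three pasts and two futures with $q_{-1}\ne q'_{-1}$ and $a_0\ne b_0$. We use three terms.
\begin{itemize}
\item Two indices are \emph{$k$-close} if their corresponding components agree in the $k$ letters nearest the present.
\item An index \emph{matches} a rectangle if $p,q,q'$ end with $w,u,u'$ and $a,b$ begin with $y,y'$.
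\item An index \emph{belongs to} $K$ if all finite words of its five components are in $\LL(K)$.
\end{itemize}

\begin{proposition}\label{prop:count}
Let $(F_\iota)_{\iota\in I}$ be a regular family such that, for all $\theta\in Q$ and all $k$:

(a) $|F_\iota(\theta)-F_{\iota'}(\theta)|\le C\rho^k$ whenever $\iota,\iota'$ are $k$-close;

(b) if $K_\theta$ contains a $k$-rectangle, then $|F_\iota(\theta)|\le C\rho^k$ for some index that matches it.

\noindent Then for almost every $\theta\in Q$ we have $h(K_\theta)=0$, and $F_\iota(\theta)\ne0$ for every $\iota$ belonging to $K_\theta$.
\end{proposition}

\begin{proof}
By (a), after enlarging $C$, (b) holds for every matching index. Fix one such $C$ for (a) and (b), and put
\[
Z_{\iota,k}=\{\theta\in Q:|F_\iota(\theta)|\le C\rho^k\}.
\]
By Lemma \ref{lem:sublevel}, there is $\kappa>0$ with $\Leb Z_{\iota,k}=O(e^{-\kappa k})$, uniformly in $\iota$.

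\textbf{Step 1: zero entropy.} Take a rational $\varepsilon\in(0,\kappa/50)$ and $S\in\SF$ with $H:=h(S)\ge50\varepsilon$. Let
\[
E=\{\theta\in Q:\ K_\theta\subset S,\ h(K_\theta)\ge H-\varepsilon\}.
\]
These countably many sets cover $\{\theta:h(K_\theta)>0\}$, so it suffices to show that $E$ is null. Constants in this step may depend on $S$ and $\varepsilon$.

Put $N=N_{2k}(S)\le Ce^{2k(H+\varepsilon)}$, and consider the $N^5$ tuples $(u,u',w,y,y')$ of words of $S$ of length $2k$. Fix $\theta\in E$. For each $w$, let $M_w$ count the pairs $(u,y)$ with $uwy\in\LL(K_\theta)$. Two applications of the Cauchy--Schwarz inequality show that at least $M_w^4/N^4$ choices of $(u,u',y,y')$ satisfy \eqref{eq:four} for $K_\theta$. Also $\sum_wM_w=N_{6k}(K_\theta)\ge e^{6k(H-\varepsilon)}$. By H\"older's inequality, the number of tuples satisfying \eqref{eq:four} is at least
\begin{equation}\label{eq:many}
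N_{6k}(K_\theta)^4/N^7\ \ge\ c\,e^{k(10H-38\varepsilon)} .
\end{equation}

Call a tuple degenerate if $u,u'$ share their last $k$ letters or $y,y'$ share their first $k$ letters. There are at most $2N^4N_k(S)\le Ce^{9k(H+\varepsilon)}$ degenerate tuples. Since $H>47\varepsilon$, they make up less than half of \eqref{eq:many} for large $k$.

A nondegenerate tuple determines a $k$-rectangle: absorb into $w$ the longest common suffix of $u,u'$ and the longest common prefix of $y,y'$, and keep the next $k$ letters on each side. Fix a matching index $\iota$ for each nondegenerate tuple. By (b), each $\theta\in E$ lies in the sets $Z_{\iota,k}$ of at least $\frac c2e^{k(10H-38\varepsilon)}$ tuples. By Markov's inequality, the outer measure of $E$ is at most
\[
C\,N^5e^{-\kappa k}e^{-k(10H-38\varepsilon)}\le Ce^{(48\varepsilon-\kappa)k}\longrightarrow0 .
\]

\textbf{Step 2: no equation holds.} Take $S\in\SF$ with $5h(S)<\kappa$. The indices belonging to $S$ fall into at most $N_k(S)^5$ classes of $k$-close indices. Pick one index $\iota$ in each class. By (a), the sets $Z_{\iota,k}$ cover all zeros in $Q$ of all $F_{\iota'}$ with $\iota'$ belonging to $S$. Their total measure is $O(N_k(S)^5e^{-\kappa k})$, which tends to zero. Every subshift of zero entropy is contained in one of these countably many $S$.
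\end{proof}

\section{Main Results I: Periodicity of Myopic and Discounted Play}\label{sec4}

In this section $\delta\in[0,1)$ is fixed. An infinite play is \emph{$\delta$-optimal} if it has zero slack at every stage. For $\delta>0$ this means that it maximizes $\sum_t\delta^{t-1}r(s_t,j_t)$. For $\delta=0$ it means that Y takes a myopic best response at every stage, with ties broken in any way.

\begin{theorem}\label{thm:disc}
Let $\sigma$ be real-analytic and satisfy \eqref{eq:resp}, and fix $\delta\in[0,1)$. For almost every $\theta\in\Theta$ there are finitely many cycles such that every $\delta$-optimal play follows one of them from some stage on.
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:count} to the difference between the values of two futures, both started from $s(p)$:
\[
F_\iota(\theta)=\sum_{t\ge0}\delta^t\big[r(s^a_t,a_t)-r(s^b_t,b_t)\big].
\]
For $\delta>0$ this is not identically zero, by Lemma \ref{lem:futures}. For $\delta=0$ it equals $\varphi(\alpha\cdot s(p))(\alpha_{a_0}-\alpha_{b_0})$ on the test games, which is not identically zero either. Condition (a) holds because $\lambda,\delta<\rho$.

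Suppose that $K_\theta$ contains a $k$-rectangle. Take $\omega,\omega'\in K_\theta$ passing through $uwy$ and $uwy'$, with time $0$ just after $w$. Their futures $a,b$ have discounted values $V(s_0(\omega))$ and $V(s_0(\omega'))$, and these two states are within $C\lambda^k$ of each other. Taking $p$ to be the past of $\omega$, and any $q,q'$ ending with $u,u'$, gives (b).

Now let $\theta$ satisfy the conclusion of the proposition. Two sequences of $K_\theta$ cannot have the same past $p$ and futures $a,b$ with $a_0\ne b_0$. Indeed, choosing pasts $q,q'$ of $K_\theta$ that end with $a_0,b_0$ would give an index belonging to $K_\theta$ with $F_\iota(\theta)=0$.

By compactness, there is then a $k$ such that each word of $K_\theta$ of length $k$ has a unique next letter. The resulting map on words of length $k$ is onto, hence a permutation. So $K_\theta$ is a finite union of cycles. All limit points of the shifts of a $\delta$-optimal play lie in $K_\theta$. From some stage on, its words of length $k+1$ are therefore in $\LL(K_\theta)$, and it follows one of the cycles.
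\end{proof}

Without discounting, the series above diverges, and a single tie no longer gives an analytic equation. The next section overcomes this difficulty.

\section{Main Results II: the Optimal Play against Hedge with Forgetting}\label{sec5}

From now on $\delta=1$. Let $O$ be a cycle of least period $T^*$. A stage $t\le T-T^*$ is a \emph{defect} of the play $j_1,\dots,j_T$ if $j_t\cdots j_{t+T^*}\notin\LL(O)$. A word of $O$ of length $T^*$ determines its position in the cycle, so between defects the play follows $O$ exactly.

\begin{theorem}\label{thm:main}
Let $\sigma$ be real-analytic and satisfy \eqref{eq:resp}. There is an open set $\Theta_0\subset\Theta$ of full Lebesgue measure with the following property. For each $\theta\in\Theta_0$ there are a cycle $O$ and constants $c,C>0$ such that, for every horizon $T$ and every play with $d$ defects,
\begin{equation}\label{eq:main}
U_T\le\beta(O)\,T+C-c\,d ,
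\end{equation}
while $U_T\ge\beta(O)T-C$ for every play that follows $O$. Hence the optimal payoff is within $C$ of $\beta(O)T$, and every optimal play has at most $2C/c$ defects. The cycle $O$ is unique, and it is locally constant on $\Theta_0$.
\end{theorem}

The main task is to show that $K_\theta$ is a single cycle. We first exclude large rectangles (Lemma \ref{lem:norect}). This restricts the branching of $K_\theta$ (Lemma \ref{lem:branch}), so that the frequencies of long words are controlled by those of short words (Lemma \ref{lem:tame}). A tie between two nearly optimal cycles then gives an equation from a regular family, which almost no parameter satisfies (Lemmas \ref{lem:psi} and \ref{lem:single}).

\subsection{Exchange of Pasts and Futures}

Although the total payoff of a future diverges, its gradient in the starting state converges. Put
\[
G_a(s)=\sum_{t\ge0}\lambda^t\,\nabla_s r(s^a_t,a_t),\qquad
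F_\iota(\theta)=\big\langle G_a(s(p))-G_b(s(p)),\ s(q)-s(q')\big\rangle .
\]

\begin{lemma}\label{lem:norect}
For almost every $\theta$, $h(K_\theta)=0$ and there is an $R$ such that $K_\theta$ contains no $R$-rectangle.
\end{lemma}

\begin{proof}
On the test games, $F_\iota$ is the product of the nonzero linear form $\alpha\cdot(s(q)-s(q'))$ and the sum in Lemma \ref{lem:futures} with $\psi=\varphi'$ and $\gamma=1/3$. So the family is regular. It satisfies (a) of Proposition \ref{prop:count}, since changing letters at distance more than $k$ from the present changes each factor by $O(\lambda^k)$.

We verify (b). Let the future $a$ have zero slack from $s$, and play it also from $s'\in D$. The two states at time $t$ differ by $\lambda^t(s'-s)$. Iterating \eqref{eq:bellman} and using Taylor's formula, we get
\begin{equation}\label{eq:exchange}
V(s')-V(s)\ge\sum_{t\ge0}\big[r((s')^a_t,a_t)-r(s^a_t,a_t)\big]\ge\langle G_a(s),s'-s\rangle-C|s'-s|^2 .
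\end{equation}
Suppose also that $b$ has zero slack from $s'$. Add the corresponding inequality to \eqref{eq:exchange} and use the Lipschitz continuity of $G_b$. This gives
\begin{equation}\label{eq:mono}
\langle G_a(s)-G_b(s),\,s-s'\rangle\ge-C|s-s'|^2 .
\end{equation}

Let $K_\theta$ contain a $k$-rectangle. Choose $\omega,\omega'\in K_\theta$ through $uwy$ and $u'wy'$, with time $0$ just after $w$. Let $a,b$ be their futures, let $p$ be the past of $\omega$, and let $q,q'$ be their pasts before $w$. Then
\[
s_0(\omega)-s_0(\omega')=\lambda^{|w|}\big(s(q)-s(q')\big).
\]
Dividing \eqref{eq:mono} by $\lambda^{|w|}$ shows that the matching index $\iota=(p,q,q',a,b)$ has $F_\iota(\theta)\ge-C\lambda^{|w|}$.

The same argument for $uwy'$ and $u'wy$ exchanges the roles of the two futures. It gives a matching index $\iota'$ with $F_{\iota'}(\theta)\le C\lambda^{|w|}$. The two indices are $k$-close and $|w|\ge k$, so $|F_\iota(\theta)|\le C\rho^k$. This proves (b). Note that $\iota$ belongs to $K_\theta$.

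By Proposition \ref{prop:count}, for almost every $\theta$ the entropy is zero and $F_\iota(\theta)\ne0$ on the compact set of indices belonging to $K_\theta$. Thus $|F_\iota(\theta)|$ is bounded away from zero on that set, which rules out $k$-rectangles for large $k$.
\end{proof}

\subsection{Subshifts without Rectangles}

In this subsection $K$ is any subshift with no $R$-rectangle. A word $w$ is \emph{branching} if $wj\in\LL(K)$ for at least two letters $j$.

\begin{lemma}\label{lem:branch}
There are a finite set $\Pi$ of pasts and an integer $k_1$ such that every branching word of length at least $k_1$, with its first $R$ letters deleted, is a suffix of a member of $\Pi$. Consequently $N_k(K)\le C_1k$ for some integer $C_1$ and all $k\ge1$.
\end{lemma}

\begin{proof}
To each branching word $w$ with $|w|\ge R$ assign a \emph{type}. It consists of the last $R$ letters of $w$ and two words $y,y'$ of length $R$, with different first letters, such that $wy,wy'\in\LL(K)$. There are finitely many types.

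Let $w,w'$ have the same type. Their longest common suffix has length at least $R$. If both words had $R$ further letters before that suffix, $K$ would contain an $R$-rectangle. So $w$ and $w'$ agree in their last $\min(|w|,|w'|)-R$ letters.

Hence, if a type has arbitrarily long words, they converge to one past, and each word of that type agrees with this past except in its first $R$ letters. Let $\Pi$ be the set of these pasts, and take $k_1$ larger than $R$ and than the length of every word of the remaining types.

For $k\ge k_1$ there are at most $m^R|\Pi|$ branching words of length $k$. Thus $N_{k+1}(K)-N_k(K)\le m^{R+1}|\Pi|$.
\end{proof}

For a finite signed shift-invariant measure $\nu$ on $J^\Z$, let $\nu(w)$ be the measure of the cylinder of the word $w$, and put $|\nu|_\ell=\sum_{|w|=\ell}|\nu(w)|$. Call $\nu$ \emph{$k$-supported} if $\nu(w)=0$ for every $w\notin\LL(K)$ with $|w|\le k$.

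\begin{lemma}\label{lem:tame}
For every integer $L\ge1$ there is an $\ell_1$ with the following property. If $\nu$ is $k$-supported and $\ell\le k-R$, then
\[
|\nu|_\ell\le3^{\ell/L}\,|\nu|_{\ell_1},
\]
and each $\nu(w)$ with $|w|=\ell$ is an integer combination of the values of $\nu$ on words of length $\ell_1$.
\end{lemma}

\begin{proof}
Put $L'=L+R$. Let $\Pi'$ be the finite set of pasts obtained from members of $\Pi$ by deleting fewer than $L'$ final letters. Choose $\ell_0\ge k_1$ so that distinct members of $\Pi'$ have distinct suffixes of length $\ell_0$, and put $\ell_1=\ell_0+L+L'$.

For $\ell\le\ell_1$ the claims hold, because values on short words are sums of values on longer words. Let $\ell_1<\ell\le k-R$, and write each word of length $\ell$ as $uvy$ with $|u|=L$ and $|y|=L'$. Since $|v|\ge\ell_0$, there is at most one word $u_v$ of length $L$ such that $u_vv$ is a suffix of a member of $\Pi'$. If there is none, choose $u_v$ arbitrarily.

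Let $u\ne u_v$ and $|u_0|=R$. We claim that at most one $y$ of length $L'$ has $u_0uvy\in\LL(K)$. Otherwise $u_0uvy_0$ would be branching for some $y_0$ with $|y_0|<L'$. By Lemma \ref{lem:branch}, $uv$ would then be a suffix of a member of $\Pi'$, contrary to $u\ne u_v$.

Since $\nu$ is $(\ell+R)$-supported, the claim gives
\[
\nu(uvy)=\sum_{u_0:\ u_0uvy\in\LL(K)}\nu(u_0uv)\qquad(u\ne u_v).
\]
For the remaining word we have
\[
\nu(u_vvy)=\nu(vy)-\sum_{u\ne u_v}\nu(uvy).
\]
The words $u_0uv$ and $vy$ have length $\ell-L$. So each value at length $\ell$ is an integer combination of values at length $\ell-L$.

In the first formula, each word $u_0uv$ occurs for at most one $y$. Therefore the terms with $u\ne u_v$ contribute at most $|\nu|_{\ell-L}$ to $|\nu|_\ell$. By the second formula, the other terms contribute at most $2|\nu|_{\ell-L}$. Thus $|\nu|_\ell\le3|\nu|_{\ell-L}$, and induction completes the proof.
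\end{proof}

\subsection{Property of the Optimal Path}

For integers $\ell_1$ and $M$, let $\mathcal Z(\ell_1,M)$ be the set of real functions $z$ on finite words such that
\[
z(w)=\sum_jz(jw)=\sum_jz(wj),\qquad|z|_{\ell_1}=1,\qquad|z|_\ell\le M\rho^{-\ell}\ \text{ for all }\ell .
\]
This set is compact under pointwise convergence. For a word $w$, let $\bar w$ be the sequence that has $w$ ending at time $0$ and the letter $1$ elsewhere. For a function $\Phi$ of $(\dots,\omega_{-1},\omega_0)$, put
\[
z(\Phi)=\lim_{\ell\to\infty}\sum_{|w|=\ell}z(w)\,\Phi(\bar w).
\]
Suppose that $\Phi$ varies by $O(\lambda^\ell)$ among sequences with the same last $\ell$ letters up to time $0$, where $\lambda<\rho$. Then successive sums differ by $O((\lambda/\rho)^\ell)$, so the limit exists. If $z$ comes from a signed measure, $z(\Phi)$ is the integral of $\Phi$. Define $\Psi_z(\theta)=z(f)$, where $f$ is the stage payoff at the parameter $\theta$.

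\begin{lemma}\label{lem:psi}
The family $(\Psi_z)_{z\in\mathcal Z(\ell_1,M)}$ is regular.
\end{lemma}

\begin{proof}
Suppose that $\Psi_z\equiv0$. At $\lambda=1/3<\rho$, the functional $\Lambda(\Phi)=z\big(\Phi(s_0(\omega),\omega_0)\big)$ is continuous in the $C^1$ norm, and it vanishes on $\varphi(\alpha\cdot s)\alpha_j$ for all $\alpha$. By Lemma \ref{lem:moment}, it vanishes on all smooth functions of $s$.

The states of the pasts that end with a given word $w$ form a compact set, disjoint from the compact set of states of all other pasts. Take a smooth function equal to $1$ on the first set and to $0$ on the second. This gives $z(w)=\sum_jz(wj)=0$ for every $w$, contradicting $|z|_{\ell_1}=1$.
\end{proof}

\begin{lemma}\label{lem:single}
For almost every $\theta$, the subshift $K_\theta$ is a single cycle.
\end{lemma}

\begin{proof}
Let $\theta\in Q$ satisfy Lemma \ref{lem:norect}, and write $K=K_\theta$. Take $C_1$ from Lemma \ref{lem:branch}, choose $L$ with $3^{1/L}\le1/\rho$, and take $\ell_1$ from Lemma \ref{lem:tame}. Call a cycle \emph{$k$-admissible} if its period is at most $2C_1k$ and all its words of length $k$ are in $\LL(K)$.

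\textbf{Step 1: admissible cycles with different frequencies give an equation.} Along a $k$-admissible cycle $P$ the slack is at most $C\rho^k$, since each word of length $k$ also occurs in a sequence with zero slack. Averaging the definition of the slack over $P$ gives $|\beta(P)-\beta|\le C\rho^k$.

Let $P,P'$ be $k$-admissible, put $\nu=\mu_P-\mu_{P'}$, and suppose that $|\nu|_{\ell_1}\ne0$. Then $|\nu|_{\ell_1}\ge(2C_1k)^{-2}$. Put $z=\nu/|\nu|_{\ell_1}$. For $\ell\le k-R$, Lemma \ref{lem:tame} gives $|z|_\ell\le\rho^{-\ell}$. For $\ell>k-R$ we have
\[
|z|_\ell\le2(2C_1k)^2\le8C_1^2(\ell+R)^2 .
\]
So $z\in\mathcal Z(\ell_1,M)$ for an integer $M$ that depends only on $C_1$, $R$ and $\rho$. Moreover, for large $k$,
\begin{equation}\label{eq:tie}
|\Psi_z(\theta)|=\frac{|\beta(P)-\beta(P')|}{|\nu|_{\ell_1}}\le\rho^{k/2}.
\end{equation}

\textbf{Step 2: almost no parameter satisfies these equations.} Fix integers $C_1,\ell_1,M$. By Lemmas \ref{lem:sublevel} and \ref{lem:psi}, there is $\kappa>0$ such that
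\[
\Leb\{\theta\in Q:|\Psi_z(\theta)|\le\rho^{k/2}\}=O(e^{-\kappa k})\quad\text{uniformly in }z\in\mathcal Z(\ell_1,M).
\]
Fix $S\in\SF$ with $4C_1h(S)<\kappa$. The number of pairs of cycles in $S$ with periods at most $2C_1k$ is at most $e^{4C_1h(S)k+o(k)}$. Apply the Borel--Cantelli lemma. For almost every $\theta$ and all large $k$, no such pair has $z\in\mathcal Z(\ell_1,M)$ and satisfies \eqref{eq:tie}. We discard the null sets arising from the countably many choices of $C_1,\ell_1,M$ and $S$.

Return to our $\theta$, now outside these null sets. Since $h(K)=0$, $K$ is contained in one of the subshifts $S$ attached to its own $C_1,\ell_1,M$. For large $k$, every $k$-admissible cycle lies in $S$. By Step 1, there is $k_0$ such that for each $k\ge k_0$, all $k$-admissible cycles give the same frequencies to the words of length $\ell_1$.

\textbf{Step 3: there is only one cycle.} Let $\Gamma_k$ be the directed graph whose vertices and edges are the words of $K$ of lengths $k-1$ and $k$, each edge going from its prefix to its suffix. A simple closed path of $\Gamma_{k+1}$ has length at most $C_1(k+1)$. It therefore defines a cycle that is both $k$-admissible and $(k+1)$-admissible. Hence the common frequencies in Step 2 do not depend on $k\ge k_0$. They are multiples of $1/T_0$, where $T_0$ is the period of one $k_0$-admissible cycle.

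Fix $k\ge k_0$ with $k-R\ge2T_0$, and let $P$ be $k$-admissible. By Lemma \ref{lem:tame}, $\mu_P(w)$ is a multiple of $1/T_0$ whenever $|w|=k-R$. So $P$ has at most $T_0$ words of that length. A sequence of least period $T_1$ has at least $\min(\ell+1,T_1)$ words of length $\ell$ (Morse--Hedlund, see \cite{Lot}). Thus $P$ has period at most $T_0$.

Lemma \ref{lem:tame} also shows that any two $k$-admissible cycles have the same words of length $k-R\ge2T_0$. Sequences of periods $T_1,T_2$ that agree at $T_1+T_2$ consecutive places are equal (Fine--Wilf, see \cite{Lot}). So $\Gamma_k$ has exactly one simple closed path. Call its cycle $O$.

Every edge of a closed walk lies on a simple closed path, and hence on $O$. A sequence of $K$ is a two-sided walk in $\Gamma_k$. Far enough in either direction, it uses only edges that it repeats, and these lie on $O$. The finite stretch in between can be closed up along $O$, so it lies on $O$ too. Therefore $K=O$.
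\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Theta_0$ be the set of parameters for which \eqref{eq:main} holds with some cycle $O$ and some $c,C>0$. Every other cycle has a positive density of defects and hence a smaller mean payoff, so $O$ is unique. The lower bound holds because the states of a play that follows $O$ approach those of $O$ geometrically. It remains to show that $\Theta_0$ has full measure and is open, with $O$ locally constant.

Suppose that $K_\theta$ is a cycle $O$. Then $\beta=\beta(O)$, and every play satisfies
\[
U_T=\beta T+V(s_1)-V(s_{T+1})-\sum_{t=1}^Tg(s_t,j_t).
\]
There are $k$ and $\gamma>0$ such that every defect $t$ with $k<t\le T-k$ lies within distance $k$ of a stage with slack at least $\gamma$. Otherwise we could center plays at such defects, let $k\to\infty$ and $\gamma\to0$, and obtain in the limit a sequence of $K_\theta$ with a word outside $\LL(O)$. The total slack is thus at least $\gamma(d-2k)/(2k+1)$, which gives \eqref{eq:main}. By Lemma \ref{lem:single}, $\Theta_0$ has full measure.

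Now let $\theta\in\Theta_0$ and let $\theta'$ be near $\theta$. Let $e$ be the difference of the stage payoffs at $\theta'$ and $\theta$, as a function of the finite or infinite history. By Cauchy's estimates, $|e|\le\varepsilon$, and $e$ varies by at most $\varepsilon\rho^\ell$ among histories with the same last $\ell$ letters. Here $\varepsilon\to0$ as $\theta'\to\theta$.

Cut a play after each defect. This gives at most $d+1$ blocks, each of which is a word of $O$ or has length at most $T^*$. On each block, the sum of $e$ differs from $\mu_O(e)$ times the length of the block by at most $C'\varepsilon$, where $C'$ depends only on $T^*$ and $\rho$. So \eqref{eq:main} holds at $\theta'$ with the same cycle, and with constants $c-C'\varepsilon$ and $C+C'\varepsilon$.
\end{proof}

\subsection{Procedure to Obtain the Optimal Cycle}

Assume that payoffs can be evaluated to any precision. Take $C_2$ such that $f$ varies by at most $C_2\lambda^k$ among sequences with the same last $k$ letters up to time $0$, and put $b_k=2C_2\lambda^k/(1-\lambda)$.

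For $k=2,3,\dots$ and each cycle $O$ of period less than $k$, consider the graph whose vertices and edges are all words of lengths $k-1$ and $k$. Give each word of $O$ the value of $f$ at the corresponding point of $O$. Give every other edge $w$ the weight $f(\bar w)+b_k$. Stop and return $O$ if it is the unique simple closed path of maximal mean weight. The test consists of finitely many strict inequalities, so the tests can be run in parallel with increasing precision.

\begin{proposition}\label{prop:alg}
For every $\theta\in\Theta_0$, the procedure stops and returns the cycle of Theorem \ref{thm:main}.
\end{proposition}

\begin{proof}
Let $P\ne O$ be a cycle, and let $\phi>0$ be the fraction of its edges that are not words of $O$. Ignoring the bonus $b_k$, the weight of such an edge differs from the true payoff by at most $C_2\lambda^k$. At the $i$th consecutive edge of $O$ after it, the error is at most $C_2\lambda^{k+i-1}$. These errors total at most $b_k$. Hence the mean weight of $P$ lies between $\beta(P)$ and $\beta(P)+2b_k\phi$.

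If the test succeeds, no closed walk has mean weight above $\beta(O)$. So $\beta(P)\le\beta(O)$ for all cycles $P$, which identifies $O$ as the cycle of the theorem.

Conversely, let $O$ be that cycle. Every edge outside $O$ contains a defect, so the density of defects in $P$ is at least $\phi/k$. By \eqref{eq:main}, $\beta(P)\le\beta(O)-c\phi/k$. The test therefore succeeds once $k>T^*$ and $2kb_k<c$.
\end{proof}

\section{Some Discussions on Assumptions}\label{sec6}

\subsection{If the Learner Does Not Forget}

The following statement extends an observation in \cite[Section 6.1]{GM}. It shows that Theorem \ref{thm:main} fails at $\lambda=1$.

\begin{proposition}\label{prop:hedge}
Let X use ordinary Hedge with a fixed $\eta>0$. In almost every zero-sum game without a pure saddle point, every eventually periodic play has long-run average payoff strictly below the value of the game. Myopic play earns at least the value at every stage.
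\end{proposition}

\begin{proof}
The last claim is the minimax theorem. For almost every $A$, the entries of $A$ are distinct, and so are the entries of $A\bar y$ for every rational probability vector $\bar y$.

An eventually periodic play has such a frequency vector $\bar y$. Hedge then converges to the unique row $i$ that minimizes $(A\bar y)_i$, and the average payoff tends to $(A\bar y)_i$. If this equals the value, then $\bar y$ is an optimal strategy. Its only best response $i$ is then the optimal strategy of X, and $\bar y$ is concentrated on the largest entry of row $i$. This is a pure saddle point.
\end{proof}

\subsection{If the Parameter Is Exceptional}

The exceptional set cannot be removed. The mechanism below is the Sturmian one familiar from \cite{Bou}.

\begin{proposition}
Let X use Hedge with forgetting, with $\lambda=1/3$ and $\eta=1$, in the zero-sum game
\[
A=\begin{pmatrix}1+c&-1\\ c&0\end{pmatrix}.
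\]
For uncountably many $c\in\R$, no cycle attains the optimal long-run average payoff.
\end{proposition}

\begin{proof}
Payoffs depend on the state only through $\tau=(1,-1)\cdot s\in[-3/2,3/2]$. Put $\phi(\tau)=1/(1+e^\tau)$, so that $-1/4\le\phi'<-1/8$ on this interval. Action $1$ pays $\phi(\tau)+c$ and leads to $\tau/3+1$. Action $2$ pays $-\phi(\tau)$ and leads to $\tau/3-1$.

The function $V$ depends only on $\tau$ and is $3/8$-Lipschitz. In \eqref{eq:bellman}, the term for action $1$ is therefore strictly decreasing in $\tau$, and the term for action $2$ is strictly increasing. So if action $1$ has zero slack at $\tau$ and action $2$ has zero slack at $\tau'$, then $\tau\le\tau'$.

For any word $w$, the value of $\tau$ after $1w$ always exceeds its value after $2w$. Hence $1w1$ and $2w2$ cannot both be words of $K_\theta$. By the balance criterion \cite[Proposition 2.1.3]{Lot}, the absence of such pairs implies that the numbers of $1$'s in any two words of $K_\theta$ of equal length differ by at most one. All invariant probability measures on $K_\theta$ thus give action $1$ the same frequency $\varpi(c)$.

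Every invariant probability measure $\mu$ satisfies $\mu(f)=\beta-\mu(g)$. So $\beta=\max_\mu\mu(f)$, and the maximizers are the measures on $K_\theta$. As a function of $c$, $\beta$ is a maximum of affine functions over a compact set, and all maximizers have slope $\varpi(c)$. It is therefore convex and differentiable, and its derivative $\varpi$ is continuous. Since $\varpi=0$ for very negative $c$ and $\varpi=1$ for large $c$, it takes every irrational value in $(0,1)$. A cycle has rational frequencies.
\end{proof}

\subsection{If the Forgetting Factor Is Prescribed}

We treated $\lambda$ as a parameter only in order to reach the test games, where distinct pasts have distinct states. This injectivity holds for every $\lambda<1/2$. For any fixed $\lambda<1/2$, we may therefore use $\lambda$ in place of $1/3$ and $1/(1-\lambda)$ in place of $3/2$. The same proofs then give Theorems \ref{thm:disc} and \ref{thm:main} for almost every game. For $\lambda\ge1/2$, Fubini's theorem gives the conclusions for almost every $\lambda$, but we have no proof for a prescribed value.

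\section{Conclusion and Future Work}\label{sec7}

We have studied the optimal play against learners that forget geometrically and use a responsive real-analytic choice rule. In games of any size, for almost every game and forgetting factor, the optimal play follows one stable cycle apart from boundedly many defects. Against ordinary Hedge, periodicity depends on the arithmetic of the payoffs. With forgetting, it is the typical behavior.

Several questions remain. One is whether Theorem \ref{thm:main} holds for every $\lambda\in(0,1)$. Another is to bound the period in a random game, and to find how it grows as $\lambda\to1$; this would give a running time for the procedure. Finally, the exchange argument uses the fact that the update contracts all directions of the state by the same factor. Learners whose updates contract unevenly, such as fixed-share algorithms, would need a further idea.

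\end{document}
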